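# The Additive Price of Approximate Differential Privacy in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret $(\epsilon,\delta)$-differential privacy adds to a stochastic bandit algorithm that does not know the horizon $T$. Tossou and Dimitrakakis (2016) stated that a constant added to the bound of UCB1 suffices, but that bound is itself loose by a term of order $\log T$. We compare with the optimal non-private regret $C(\nu)\log T$. For arbitrary rewards in $[0,1]$, our algorithm exceeds it by $O(\sigma(\log\log T)^{5/2})$, where $\sigma=\sqrt{\log(1/\delta)}/\epsilon$. On regular instances, which include all Bernoulli instances with means in $(0,1)$, the excess is $O(\sigma(\log\log T)^{3/2})$. We prove matching lower bounds: the exponent $3/2$ is necessary on every regular instance, and $5/2$ is necessary in the worst case. For Bernoulli rewards the bounds agree up to an absolute constant, including their dependence on $\epsilon$, $\delta$ and the means. The lower bounds concern privacy against an adaptive observer. If the protected round is fixed in advance, we show that an additive constant is attainable.

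## 1 Introduction

In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms and receives a random reward from that arm's unknown distribution. Its regret is the reward it loses by not always pulling the best arm. In a clinical trial the arms are treatments and each reward is one patient's outcome. Later treatment choices depend on this outcome and may disclose it. Differential privacy (DP) limits such disclosure (Dwork et al. 2006).

Without privacy, the best regret on an instance $\nu$ is asymptotically $C(\nu)\log T$, for an explicit constant $C(\nu)$ (Lai and Robbins 1985; Burnetas and Katehakis 1996). We ask what must be added to this quantity to obtain $(\epsilon,\delta)$-DP. A bound that loses a constant factor cannot answer this question, and neither can one that loses a factor $1+o(1)$.

### 1.1 Related Work

Mishra and Thakurta (2015) gave the first private algorithms for stochastic bandits. The main theorem of Tossou and Dimitrakakis (2016) states that their $(\epsilon,\delta)$-private algorithm has, at every time $T$, regret at most
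$$\sum_{a:\Delta_a>0}\Delta_a\Big[f_0+\frac{8\log T}{\Delta_a^2}+O(1)\Big].\tag{1.1}$$
Here the $\Delta_a$ are the gaps. For the interval length in their algorithm listing, $f_0$ is of order $\log(1/\delta)/\epsilon^2$. We do not rely on (1.1). Its proof needs $3.5\,n^{v/2-1}\log t\le\lambda\sqrt{2\log t/n}$ with $v>1$. This bounds $n$ from above, but it is used there as a bound from below.

For pure DP, a cost of order $K\log T/\epsilon$ is necessary (Shariff and Sheffet 2018) and sufficient (Sajed and Sheffet 2019; Hu, Huang and Mehta 2021). Azize et al. (2025) found the leading constant for Bernoulli rewards.

For $\delta>0$, Wang and Zhu (2024) obtained regret $O(K\log T/\Delta_{\min})$ plus a privacy term that is bounded in $T$. Their lower bound on the privacy term is also bounded in $T$. Under concentrated DP, Azize and Basu (2024) add a term of order $\sqrt{\log T}$ to a UCB-type bound. Neither upper bound has the leading constant $C(\nu)$. Luu (2026) attains $(1+o(1))C(\nu)\log T$ under joint DP, where the observer does not see the protected person's arm. We know of no earlier result that identifies the order of the excess over $C(\nu)\log T$.

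Our lower bound builds on work on continual counting. Bairaktari, Dahl and Larsen (2026) proved that privately releasing $n$ running sums requires maximum error $\Omega(\log^{3/2}n)$. Harrison and Leeman (2026) obtained the sharp dependence on $\delta$. We use their method: a score along a random path of a tree, a telescoping potential, and group privacy. We need a different statement, because a bandit algorithm sees i.i.d. data, and its regret controls the largest error on one side only.

### 1.2 Our Contributions

- We give an $(\epsilon,\delta)$-private algorithm with regret $C(\nu)\log T+O(\sigma(\log\log T)^{3/2})$ on regular instances. The exponent is $5/2$ on all other instances with best mean below one. The algorithm also has a finite-time bound that implies (1.1) up to an absolute factor.
- We show that both exponents and the factor $\sigma$ are optimal among policies with a uniformly logarithmic regret bound. In particular, the additive price of privacy is unbounded.
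- We show that a constant price is attainable under the weaker definition in which the protected round is fixed in advance.

## 2 Preliminaries

### 2.1 Multi-Armed Bandit

An instance $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ distributions on $[0,1]$. Write $\mu_a$ for the means, $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$. Successive pulls of arm $a$ return independent samples $X_1,X_2,\dots$ from $P_a$. A policy is not told the horizon. If $N_a(T)$ counts the pulls of $a$ in the first $T$ rounds, the regret is $\mathcal R_T=\sum_a\Delta_a\mathbb EN_a(T)$. Sums over $a$ range over suboptimal arms.

Let $g_s(x)=-\log(1-sx)$. For $\mu_*<1$ and a suboptimal arm $a$, define
$$d_a=\max_{s\in[0,1]}\mathbb E_{P_a}\big[g_s(\mu_*)-g_s(X)\big],\qquad C(\nu)=\sum_a\frac{\Delta_a}{d_a}.$$
By the duality of Honda and Takemura (2010), $d_a$ is the least value of $\mathrm{KL}(P_a,Q)$ over laws $Q$ on $[0,1]$ with mean at least $\mu_*$. Hence $C(\nu)$ is the optimal non-private constant. We study the *excess regret*
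$$\mathcal E_T=\mathcal R_T-C(\nu)\log T.$$

The following facts are standard. We prove them in Appendix A for completeness.

**Lemma 2.1.** *The maximiser $s_a$ is unique, and $s_a,d_a>0$. Put $\ell_a(x)=g_{s_a}(\mu_*)-g_{s_a}(x)$. The measure $e^{-\ell_a}P_a$ has mass at most one, with equality if $s_a<1$. Placing the missing mass at the point $1$ gives a law $Q_a$ with mean $\mu_*$. Finally, $s_a<1$ if and only if $\mathbb E_{P_a}[(1-\mu_*)/(1-X)]>1$.*

An instance is *regular* if $\mu_*<1$ and $s_a<1$ for every suboptimal arm. The condition on $s_a$ holds, for example, if $P_a$ has an atom at $1$ or a density bounded below near $1$. For a regular instance put
$$\theta_a=\operatorname{ess\,sup}\ell_a-\operatorname{ess\,inf}\ell_a\quad\text{under }P_a.$$
This number is finite. It is positive because $Q_a\ne P_a$.

Bernoulli instances with means in $(0,1)$ are regular. For them $Q_a$ is Bernoulli, so
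$$d_a=\mathrm{kl}(\mu_a,\mu_*),\qquad \theta_a=g_{s_a}(1)=\log\frac{\mu_*(1-\mu_a)}{\mu_a(1-\mu_*)}.$$

### 2.2 Differential Privacy

We use the adaptive model of Jain et al. (2023).

**Definition 2.1.** In each round an adversary sees the arm pulled and then supplies a reward in $[0,1]$. In at most one round, which it chooses during the interaction, it supplies two rewards $r^0,r^1$ and the policy receives $r^b$. Let $\mathbb P_b$ be the law of the first $T$ actions. The policy is *$(\epsilon,\delta)$-private* if
$$\mathbb P_0(E)\le e^\epsilon\,\mathbb P_1(E)+\delta$$
for all adversaries, horizons $T$ and events $E$.

This implies the usual guarantee for two fixed reward tables that differ in one round. Our lower bound uses only adversaries who alter the $i$-th reward of a fixed arm. The reward sequence of one arm is also what the privacy analysis of Tossou and Dimitrakakis protects.

Throughout the paper,
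$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/100,\qquad \Lambda=\log(1/\delta),\qquad \sigma=\sqrt\Lambda/\epsilon .$$
Limits in $T$ keep $\epsilon$, $\delta$ and $\nu$ fixed. We write $\operatorname{clip}_w$ for projection onto $[-w,w]$.

### 2.3 An Optimistic Hybrid Mechanism

For each arm we need running sums of $g_s(X_m)$ for many values of $s$ at once. We combine the hybrid mechanism of Chan, Shi and Song (2011) with Gaussian noise for families of functions (Hall, Rinaldo and Wasserman 2013). We then shift the output so that it never underestimates. Biased counters also appear in Andersson et al. (2026).

**Epochs and grids.** Epoch $j\ge0$ of an arm consists of the pulls $I_j=\{2^j,\dots,2^{j+1}-1\}$. It uses the grid $G_j=\{0,2^{-j},\dots,1-2^{-j}\}$. Let $[s]_j$ be the largest point of $G_j$ not exceeding $s$. For a pull $m\in I_i$, write $s(m)=[s]_i$. The grids are nested, so $[[s]_j]_i=[s]_i$ for $i\le j$.

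**Statistics.** Put $g^0_s=g_s$ and $g^1_s(x)=xg_s(1)$. By convexity $g^1_s\ge g^0_s$, with equality on $\{0,1\}$. The second family serves only to sharpen the constant for Bernoulli rewards. For $n\in I_j$, $s\in G_j$ and $\kappa\in\{0,1\}$, we track
$$S_n(s,\kappa)=\sum_{m\le n}g^\kappa_{s(m)}(X_m).$$

**Noise.** For $r\ge1$ let
$$\alpha_{j,r}=\frac1{r^2}+\frac{(1-2^{-j})^r}{(j+1)r}.$$
Repeated halving of $I_j$ gives $j+1$ levels of dyadic intervals. When such an interval $J$ is complete, we compute, for each $g(x)=\sum_{r\ge1}c_rx^r$ in $\{g_s^\kappa:s\in G_j,\ \kappa\in\{0,1\}\}$,
$$Y_J(g)=\sum_{m\in J}g(X_m)+10\sigma\sqrt{j+1}\sum_{r\ge1}\frac{c_r\,\zeta_{J,r}}{\sqrt{\alpha_{j,r}}}.\tag{2.1}$$
The $\zeta_{J,r}$ are standard normal and independent across $J$, $r$ and arms. The noise for one interval is a finite-dimensional Gaussian vector.

**Output.** The set $\{1,\dots,n\}$ is the disjoint union of $I_0,\dots,I_{j-1}$ and at most $j+1$ dyadic intervals of $I_j$. Adding the corresponding values (2.1) gives $S_n(s,\kappa)+Z_n(s,\kappa)$, where $Z_n$ depends only on the noise. With $\gamma_0(s)=s/(1-s)$ and $\gamma_1(s)=g_s(1)$, set
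$$w_j(s,\kappa)=20\sigma(j+1)\min\{\gamma_\kappa(s),\,j+1\}\sqrt{\log(8^{j+1}K/\delta^2)}.$$
The mechanism outputs $\widetilde S_n=S_n+w_j+\operatorname{clip}_{w_j}(Z_n)$. On every run,
$$S_n(s,\kappa)\le\widetilde S_n(s,\kappa)\le S_n(s,\kappa)+2w_j(s,\kappa).\tag{2.2}$$

**Lemma 2.2.** *With probability at least $1-\delta^2$, we have $|Z_n(s,\kappa)|\le w_j(s,\kappa)$ for all arms, all $j$, all $n\in I_j$, all $s\in G_j$ and both $\kappa$.*

## 3 Private Stochastic Multi-Armed Bandits

An efficient policy stops pulling arm $a$ when the evidence $\sum_m\ell_a(X_m)$ against it reaches about $\log t$. As $t$ grows, the pull counts therefore trace out a running sum of private data. A policy may underestimate this sum at the cost of extra pulls, but it must almost never overestimate it. Both of our bounds follow from this link with one-sided private counting. Complete proofs are in the appendices.

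### 3.1 The DP-UCB-Dual Algorithm

The algorithm takes the smaller of two upper confidence bounds.

The first is a private, dual form of the empirical KL-UCB index of Cappé et al. (2013). Let $f(t)=\log t+2\log\log t$ and $n=N_a(t-1)\in I_j$. Define $U_a(t)$ as the largest $q\in[0,1]$ such that
$$\sum_{m\le n}g_{s(m)}(q)-\widetilde S_n(s,\kappa)\le f(t)+2\log(2n)\quad\text{for all }s\in G_j,\ \kappa\in\{0,1\}.\tag{3.1}$$
The left side is continuous and nondecreasing in $q$, and it is nonpositive at $q=0$.

The second controls short horizons. It is the lazy index of Hu, Huang and Mehta (2021) with truncated Laplace noise (Geng et al. 2020). When an epoch of an arm ends, we add to its reward total an independent variable $\xi$ with density proportional to $e^{-\epsilon|x|/2}$ on $[-\tau,\tau]$, where $\tau=1+4\Lambda/\epsilon$. Let $m$ be the length of the last completed epoch of arm $a$, and let $\tilde x_a$ be its noisy total divided by $m$. Put
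$$V_a(t)=\tilde x_a+\beta(m,t),\qquad\beta(m,t)=\sqrt{\frac{3\log t}{2m}}+\frac{\min\{\tau,\,6\epsilon^{-1}\log t\}}{m}.$$

> **Algorithm 1: DP-UCB-Dual$(\epsilon,\delta)$**
>
> 1. In rounds $1,\dots,K$, pull each arm once.
> 2. In round $t>K$, pull an arm maximising $\min\{U_a(t),V_a(t)\}$, breaking ties by index.
> 3. After each pull, compute the noisy sums of the intervals that it completes.

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof sketch.* A reward in epoch $j$ enters one Laplace value and $j+1$ Gaussian vectors. Each vector has bounded sensitivity because $\sum_r\alpha_{j,r}\le3$. Lemma 2.2 accounts for the clipping. ∎

**Theorem 3.2.** *For every instance and every $T$, Algorithm 1 satisfies*
$$\mathcal R_T\le\sum_a\Big[\frac{96\log T}{\Delta_a}+\frac{96\min\{\log T,\log(1/\delta)\}}{\epsilon}+4\Delta_a\Big].$$

Since $\min\{\log T,\Lambda\}/\epsilon\le\sigma\sqrt{\log T}\le\frac12(\log T/\Delta_a+\Delta_a\sigma^2)$, this implies (1.1) up to an absolute factor. Bounds of this type are essentially known (Wang and Zhu 2024). The next theorem is our main upper bound.

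**Theorem 3.3.** *On every instance with $\mu_*<1$, Algorithm 1 satisfies*
$$\mathcal R_T\le C(\nu)\log T+(145+o(1))\,\sigma\,C(\nu)\,(\log\log T)^{5/2}.$$
*On every regular instance it satisfies*
$$\mathcal R_T\le C(\nu)\log T+(100+o(1))\,\sigma\sum_a\frac{\Delta_a\Gamma_a}{d_a}\,(\log\log T)^{3/2},$$
*where $\Gamma_a=\theta_a$ if $P_a$ is Bernoulli and $\Gamma_a=s_a/(1-s_a)$ otherwise.*

*Proof sketch.* By (2.2), the mechanism never lowers the index $U$ of the best arm. For a suboptimal arm, it raises by at most $2w_j$ the level that a random walk with drift $d_a$ must reach. The relevant epoch has $j\sim\log_2\log T$, and Wald's identity gives the result. ∎

Let $\pi_0$ be the non-private policy obtained by setting all $\zeta$, $\xi$ and $w_j$ to zero. The same proof gives $\mathcal E_T\le O(\log\log T)$ for $\pi_0$.

### 3.2 A Matching Lower Bound

Call a policy *uniformly logarithmic* if there is a constant $A$ such that
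$$\mathbb EN_a(T)\le A\,(\log T/\Delta_a)^A$$
for all instances, all suboptimal arms and all $T\ge3$. The constant may depend on $K$, $\epsilon$ and $\delta$. Garivier, Ménard and Stoltz (2019) use a condition of this kind for non-private second-order bounds. Algorithm 1 satisfies it, as does any policy obeying (1.1).

**Theorem 3.4.** *There is an absolute constant $c>0$ such that every $(\epsilon,\delta)$-private, uniformly logarithmic policy has the following properties.*

*(a) On every regular instance,*
$$\limsup_{T\to\infty}\frac{\mathcal E_T}{(\log\log T)^{3/2}}\ge c\,\sigma\sum_a\frac{\Delta_a\theta_a}{d_a}.$$
*For a Bernoulli instance, the policy need only be uniformly logarithmic over Bernoulli instances.*

*(b) If $P_1$ is Bernoulli$(1/2)$ and every other arm has density $2(1-x)$, then*
$$\limsup_{T\to\infty}\frac{\mathcal E_T}{(\log\log T)^{5/2}}\ge\frac c8\,\sigma\,C(\nu).$$

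*Proof sketch.* The logarithms of the times at which an arm is pulled form a private estimate of its evidence walk. A change of measure shows that this estimate exceeds the walk by only $O(\log\log T)$. Lemma B.1 shows that it must then lie far below the walk on average. The area between the two curves measures the excess pulls, summed over horizons on the logarithmic scale. ∎

Theorems 3.3 and 3.4 together give the following.

**Corollary 3.1.** *Fix a Bernoulli instance with means in $(0,1)$. Over all $(\epsilon,\delta)$-private, uniformly logarithmic policies,*
$$\inf\ \limsup_{T\to\infty}\frac{\mathcal R_T-C(\nu)\log T}{(\log\log T)^{3/2}}\ \asymp\ \frac{\sqrt{\log(1/\delta)}}{\epsilon}\sum_a\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_*)}\log\frac{\mu_*(1-\mu_a)}{\mu_a(1-\mu_*)},$$
*with absolute implied constants. Algorithm 1 attains this order on all such instances at once.*

### 3.3 Rewards Fixed in Advance

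Call a policy *obliviously private* if the inequality of Definition 2.1 holds for any two fixed tables $(r_t(a))_{t,a}$ that differ in one round. Bun, Gaboardi and Wagaman (2026) separate the oblivious and adaptive notions for continual observation. The two notions also have different prices in bandits.

**Theorem 3.5.** *There is an obliviously $(0,\delta)$-private policy whose regret, on every instance, is at most $\mathcal R_T(\pi_0)+O(1)$. The constant depends on the instance and the privacy parameters, but not on $T$.*

The policy runs $\pi_0$ on a random fraction of the rounds and otherwise plays an incumbent arm. Subsampling is a standard device, and Luu (2026) uses an incumbent in a similar way. This policy gives no protection to the people whose rewards it actually uses, which is why we adopt Definition 2.1.

## 4 Conclusion and Future Work

For fixed $\epsilon$ and $\delta>0$, privacy leaves the leading term of the regret unchanged and determines the next one. That term has order $\sigma(\log\log T)^{3/2}$ on every regular instance and $\sigma(\log\log T)^{5/2}$ in the worst case.

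These results are asymptotic, and the absolute constants in the two bounds are far apart. Outside the Bernoulli case the instance factors $\Gamma_a$ and $\theta_a$ differ. We have not found the exact order for each irregular instance. The lower bound averages over horizons, so it does not apply to a policy tuned to one known horizon.

## A Collected Proofs

### A.1 Proof of Lemma 2.1

Put $R=(1-X)/(1-\mu_*)$ and $p=s(1-\mu_*)/(1-s\mu_*)$. The map $s\mapsto p$ is an increasing bijection of $[0,1]$, and $(1-sX)/(1-s\mu_*)=1-p+pR$.

The objective $\varphi(p)=\mathbb E\log(1-p+pR)$ is strictly concave and continuous, with the value $-\infty$ allowed at $p=1$. It has $\varphi(0)=0$ and $\varphi'(0)=\mathbb ER-1>0$. So it has a unique maximiser $p_a>0$, and $d_a>0$.

Let $\psi(p)=\mathbb E(1-p+pR)^{-1}$. This function is strictly convex, $\psi(0)=1$, and $\varphi'(p)=(1-\psi(p))/p$ on $(0,1)$. The mass of $e^{-\ell_a}P_a$ is $\psi(p_a)$.

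- If $p_a<1$, then $\psi(p_a)=1$, and strict convexity gives $\psi(1)>1$.
- If $p_a=1$, then $\psi\le1$ on $(0,1)$, and Fatou's lemma gives $\psi(1)\le1$.

In both cases the identity $(1-p_a)\psi(p_a)+p_a\mathbb E[Re^{-\ell_a}]=1$ yields $\mathbb E[Re^{-\ell_a}]=1$. Since $R=0$ at $X=1$, we get $\mathbb E_{Q_a}R=1$. Thus $Q_a$ has mean $\mu_*$. ∎

### A.2 Proof of Lemma 2.2

Write $\|g\|_j^2=\sum_rc_r^2/\alpha_{j,r}$. For $s=0$ the functions and the noise vanish, so let $0<s\in G_j$.

The coefficients of $g_s^0$ are $s^r/r$. The bounds $\alpha_{j,r}\ge r^{-2}$ and $\alpha_{j,r}\ge s^r/((j+1)r)$ give, respectively,
$$\|g^0_s\|_j^2\le\frac{s^2}{1-s^2}\le\gamma_0(s)^2,\qquad\|g_s^0\|_j^2\le(j+1)g_s(1)\le(j+1)^2.$$
Also $\|g_s^1\|_j\le g_s(1)\le j+1$. Hence $\|g_s^\kappa\|_j\le\gamma:=\min\{\gamma_\kappa(s),j+1\}$. By monotonicity, $\gamma$ also bounds $\|g^\kappa_{[s]_i}\|_i$ for $i<j$.

It follows that $Z_n(s,\kappa)$ is a centred Gaussian with variance at most
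$$100\sigma^2\gamma^2\Big[\sum_{i<j}(i+1)+(j+1)^2\Big]\le200\sigma^2\gamma^2(j+1)^2.$$
Therefore $\mathbb P(|Z_n|>w_j)\le2\delta^2/(8^{j+1}K)$. Epoch $j$ has $2K4^j$ choices of arm, $n$, $s$ and $\kappa$. The union bound gives $\sum_{j\ge0}2^{-j-1}\delta^2=\delta^2$. ∎

### A.3 Proof of Theorem 3.1

By conditioning on its coins, we may take the adversary to be deterministic. First consider the algorithm without clipping. Its actions are a function of the *transcript*, which lists the vectors (2.1) and the noisy epoch totals in the order computed.

An initial part of the transcript determines the actions and the rewards supplied so far. The next entry therefore has the same conditional law for $b=0$ and $b=1$, unless its interval contains the altered reward. If that reward lies in epoch $j$, the exceptions are at most $j+1$ Gaussian vectors and one Laplace value. The log-likelihood ratio of the transcript is the sum of their conditional log-likelihood ratios.

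**Gaussian entries.** Replacing a reward $x$ by $x'$ has the same effect on (2.1) as shifting each $\zeta_{J,r}$ by
$$\frac{\sqrt{\alpha_{j,r}}\,(x'^r-x^r)}{10\sigma\sqrt{j+1}}.$$
We have $\sum_r\alpha_{j,r}=\pi^2/6+j\log2/(j+1)\le3$. The two conditional laws are thus Gaussian with a common covariance, and their squared Mahalanobis distance $u$ is at most $\rho/(j+1)$, where $\rho=3/(100\sigma^2)$. Under $b=0$, the conditional log-likelihood ratio has law $N(u/2,u)$.

Let $\mathcal L$ be the sum of these ratios. On every run $\sum u\le\rho$. Successive conditioning shows that $\exp(\lambda\mathcal L-\lambda(\lambda+1)\sum u/2)$ has mean one. So $\mathbb E_0e^{\lambda\mathcal L}\le e^{\lambda^2\rho}$ for $\lambda\ge1$. Taking $\lambda=\epsilon/(4\rho)\ge1$ gives
$$\mathbb P_0(\mathcal L>\epsilon/2)\le e^{-\epsilon^2/(16\rho)}=e^{-100\Lambda/48}\le\delta^2.$$

**Laplace entry.** Its log-likelihood ratio is at most $\epsilon/2$ when $|\xi|\le\tau-1$. This condition fails with probability at most $e^{-\epsilon(\tau-1)/2}=\delta^2$.

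The total log-likelihood ratio therefore exceeds $\epsilon$ with probability at most $2\delta^2$. Hence the algorithm without clipping is $(\epsilon,2\delta^2)$-private.

Now run both versions with the same noise. By Lemma 2.2 they coincide with probability at least $1-\delta^2$, for either $b$. So Algorithm 1 is $(\epsilon,(3+e^\epsilon)\delta^2)$-private, and $(3+e^\epsilon)\delta^2\le\delta$. ∎

### A.4 Proof of Theorem 3.2

Fix an optimal arm $*$ and a suboptimal arm $a$. Call a round $t>K$ *bad* if
$$U_*(t)<\mu_*,\qquad\text{or}\qquad V_*(t)<\mu_*,\qquad\text{or}\qquad\tilde x_a>\mu_a+\beta(m,t).$$

Suppose $U_*(t)<\mu_*$. By (2.2), (3.1) and $g_s^1\ge g_s^0$, there are $j$, $n\in I_j$ and $s\in G_j$ for which the rewards of arm $*$ satisfy
$$\prod_{m\le n}\frac{1-s(m)X_m}{1-s(m)\mu_*}>4^{j+1}e^{f(t)}.$$
For fixed $s$, this product is a nonnegative martingale in $n$ with mean one. Ville's inequality and a union bound give
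$$\mathbb P(U_*(t)<\mu_*)\le\sum_{j\ge0}2^j4^{-j-1}e^{-f(t)}\le\frac1{t\log^2t}.$$

For a fixed epoch, the noisy mean deviates by more than $\beta(m,t)$ in a given direction with probability at most $t^{-3}+t^{-3}/2$. This follows from Hoeffding's inequality and the Laplace tail. At most $t$ epochs are relevant in round $t$. Thus the total number $M_a$ of bad rounds satisfies
$$\mathbb EM_a\le\sum_{t\ge3}\Big(\frac1{t\log^2t}+\frac3{t^2}\Big)\le3.\tag{A.1}$$

Suppose $a$ is pulled in a round $K<t\le T$ that is not bad. Then $V_a(t)\ge\mu_*$, so $2\beta(m,T)\ge\Delta_a$. One of the two terms of $\beta$ is then at least $\Delta_a/4$. Since $\tau\le6\Lambda/\epsilon$,
$$m\le24\max\Big\{\frac{\log T}{\Delta_a^2},\ \frac{\min\{\log T,\Lambda\}}{\epsilon\Delta_a}\Big\}.$$
The next epoch is incomplete, so $N_a(t-1)<4m$. On every run, therefore,
$$N_a(T)\le1+M_a+\frac{96\log T}{\Delta_a^2}+\frac{96\min\{\log T,\Lambda\}}{\epsilon\Delta_a}.\tag{A.2}$$
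Take expectations, multiply by $\Delta_a$ and sum over $a$. ∎

### A.5 Proof of Theorem 3.3

Fix a suboptimal arm $a$. Let $W_n=\sum_{m\le n}\ell_a(X_m)$ and $d=d_a$. The increments of $W$ are i.i.d. with mean $d$, and they are at most $g_1(\mu_*)$. Since $\mathbb Ee^{-\ell_a}\le1$, Chernoff's bound gives
$$c_1:=\sum_{n\ge1}\mathbb P(W_n\le nd/2)<\infty.$$

For $x>0$, the first time at which $W_n>x$ has mean at most $(x+g_1(\mu_*))/d$, by Wald's identity. After that time, the expected number of visits to $(-\infty,x]$ is at most $c_1$. Hence
$$\mathbb E\,\#\{n\ge1:W_n\le x\}\le x/d+O(1).\tag{A.3}$$

Take $\kappa=1$ if $P_a$ is Bernoulli and $\kappa=0$ otherwise. In either case $g^\kappa_s(X_m)=g_s(X_m)$ almost surely.

Suppose $a$ is pulled in a round $K<t\le T$ that is not bad, with $n=N_a(t-1)\in I_j$. Then $U_a(t)\ge\mu_*$, so (3.1) holds at $q=\mu_*$ and $s=[s_a]_j$. For $m\in I_i$ we have $0\le s_a-s(m)\le2^{-i}$. Consequently
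$$g_{s(m)}(X_m)\le g_{s_a}(X_m),\qquad g_{s(m)}(\mu_*)\ge g_{s_a}(\mu_*)-\frac{2^{-i}}{1-\mu_*}.$$
Together with (2.2), this gives
$$W_n\le f(T)+b_n,\qquad b_n=2\log(2n)+\frac{j+1}{1-\mu_*}+2w_j([s_a]_j,\kappa).\tag{A.4}$$

The sequence $b_n$ is nondecreasing and polylogarithmic. Put $n_0=\lceil4\log T/d\rceil$. For large $T$ and all $n\ge n_0$, we have $f(T)+b_n\le nd/2$. The expected number of such $n$ satisfying (A.4) is at most $c_1$. For $n<n_0$, apply (A.3) with $x=f(T)+b_{n_0}$. Adding the bad rounds by (A.1), we obtain
$$\mathbb EN_a(T)\le\frac{\log T+2w_{j_0}([s_a]_{j_0},\kappa)}{d}+O(\log\log T),\qquad j_0=\lfloor\log_2n_0\rfloor.$$

Since $j_0\sim\log\log T/\log2$,
$$2w_{j_0}\le\Big(\frac{40\sqrt3}{\log2}+o(1)\Big)\,\sigma\min\{\gamma_\kappa(s_a),j_0+1\}\,(\log\log T)^{3/2},$$
where $\gamma_\kappa(1)=\infty$. We have $40\sqrt3/\log2<100$ and $40\sqrt3/\log^22<145$. On a regular instance $\gamma_\kappa(s_a)=\Gamma_a$. Multiplying by $\Delta_a$ and summing proves both bounds.

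Setting $w_j=0$ in the same argument proves the claim about $\pi_0$. ∎

### A.6 Proof of Theorem 3.5

Split time into blocks of length $\lceil1/\delta\rceil$. In each block, independently choose one uniformly random *live* round. In the live round of block $i$, execute round $i$ of $\pi_0$. In the other rounds, pull the arm that $\pi_0$ pulled most often in its first $i-1$ rounds, and discard the reward.

A fixed round is live with probability at most $\delta$. If it is not live, its rewards affect no action. This proves oblivious $(0,\delta)$-privacy.

The live rounds contribute regret at most $\mathcal R_T(\pi_0)$. Both (A.1) and (A.2) hold for $\pi_0$. If a suboptimal arm $a$ is the most pulled after $t\ge1$ rounds of $\pi_0$, then $t/K\le1+M_a+O(\log t)$. This forces $t\le t_0+2KM_a$ for a constant $t_0$. So the expected number of blocks with a suboptimal incumbent is finite. Each such block adds regret at most $\lceil1/\delta\rceil$. ∎

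## B Proofs for the Lower Bound

### B.1 One-Sided Counting on Independent Data

For $e\in\mathbb R^n$ let
$$\Phi(e)=\frac1n\sum_{m=1}^ne_m-\min_{m\le n}e_m.$$

**Lemma B.1.** *The following holds for all $n\ge n_1(\epsilon,\delta)$. Let $X=(X_1,\dots,X_n)$ be i.i.d. from $P$, and let $\ell$ be measurable and $P$-almost surely finite. Suppose that, for some $u\in\mathbb R$ and $\theta>0$,*
$$P(\ell\le u)\ge n^{-1/4}\qquad\text{and}\qquad P(\ell\ge u+\theta)\ge n^{-1/4}.\tag{B.1}$$
*Let $\mathcal M:[0,1]^n\to\mathbb R^n$ be $(\epsilon,\delta)$-DP under a change of one entry. Put $W(X)_m=\sum_{i\le m}\ell(X_i)$ and $e=W(X)-\mathcal M(X)$. Then, with $c_0=10^{-6}$,*
$$\mathbb P\big(\Phi(e)\ge c_0\,\sigma\theta\log^{3/2}n\big)\ge2/3.$$

The proof adapts the tree method of Bairaktari, Dahl and Larsen (2026) and of Harrison and Leeman (2026).

*Proof.* Every $o(1)$ below is uniform in $P$, $\ell$ and $\mathcal M$. Set
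$$L=\lfloor\tfrac12\log_5n\rfloor,\quad B=\lfloor n/5^L\rfloor,\quad k=\Big\lfloor\frac{\Lambda}{2\epsilon}\Big\rfloor,\quad\eta=k\theta,\quad h=\eta\sqrt{\frac{L}{200\Lambda}}.$$
Since $\Lambda/(2\epsilon)\ge2$, we have $k\ge\Lambda/(3\epsilon)$. For large $n$ we also have $B\ge\sqrt n/2$, $B5^L\ge n/2$ and $h\ge2\eta$.

**Step 1: a telescoping bound.** Form a complete 5-ary tree of height $L$. Its leaves are the first $5^L$ consecutive blocks of $B$ positions. For a node $v$, let $\underline e_v$ be the minimum of $e$ over the positions below $v$. If $v$ has children $v1,\dots,v5$ from left to right, put
$$D_v=\underline e_{v1}-2\underline e_{v3}+\underline e_{v5}.$$
The differences $\underline e_{vi}-\underline e_v$ are nonnegative, so
$$|D_v|\le10\cdot\frac15\sum_{i=1}^5(\underline e_{vi}-\underline e_v).$$
Let $z$ be an independent uniform leaf, with path $v_0,\dots,v_L=z$ from the root. For fixed $e$, summing along the path gives
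$$\mathbb E_z\sum_{j<L}|D_{v_j}|\le10\,\mathbb E_z(\underline e_z-\underline e_{v_0})\le20\,\Phi(e).\tag{B.2}$$
The last step holds because a block minimum is at most the block mean, and the leaves cover at least half of the positions.

**Step 2: a score that is usually small.** Let $\chi_j=-1$ if $v_{j+1}$ is the second child of $v_j$. Let $\chi_j=1$ if it is the fourth child, and $\chi_j=0$ otherwise. Define
$$F(e,z)=\sum_{j<L}\chi_j\operatorname{clip}_h(D_{v_j}).$$
For every fixed $e$, this is a sum of martingale differences bounded by $h$. Azuma's inequality gives, for either sign,
$$\mathbb P_z\big(\pm F(e,z)\ge\eta L/10\big)\le e^{-\eta^2L/(200h^2)}=\delta.\tag{B.3}$$

**Step 3: changing $k$ entries while nearly preserving the law.** Call a value *low* if $\ell\le u$ and *high* if $\ell\ge u+\theta$. Let $p$ and $p'$ be the probabilities of these two sets. A *replacement* picks a uniformly random low entry of block $z$ and redraws it from $P$ conditioned on being high. It does nothing if the block has no low entry. Let $X'$ result from $k$ replacements.

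Let $q$ and $q'$ count the low and high entries of a block. Summing over the replaced position shows that, after one replacement, the law of the block has density at least
$$\frac p{p'}\cdot\frac{q'}{q+1}$$
with respect to $P^{\otimes B}$. Both $Bp$ and $Bp'$ are at least $n^{1/4}/2$. By Chebyshev's inequality, the displayed ratio tends to one in probability under $P^{\otimes B}$. Total variation distance equals $\mathbb E(1-\text{density})^+$, so one replacement changes the law by $o(1)$.

A Markov kernel cannot increase total variation, and $k$ is fixed. Hence
$$\mathrm{TV}\big((X',z),(X,z)\big)=o(1).\tag{B.4}$$
Moreover, all $k$ replacements take place with probability $1-o(1)$.

**Step 4: the change raises the score.** Keep the original output $\mathcal M(X)$, and put $e'=W(X')-\mathcal M(X)$. Suppose all $k$ replacements take place. Then $e'=e$ before block $z$, and $e'=e+\omega$ after it, for some $\omega\ge\eta$.

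When $\chi_j\neq0$, the first, third and fifth children of $v_j$ do not contain $z$. So $D_{v_j}$ becomes $D_{v_j}+\chi_j\omega$. It follows that no term of $F$ decreases. A term with $\chi_j\ne0$ and $|D_{v_j}|\le h/2$ increases by at least $\eta$.

Let $E=\{\Phi(e)\le hL/2000\}$. Given any $e$ in $E$, (B.2) shows that the expected number of levels with $|D_{v_j}|>h/2$ is at most $L/50$. This number is therefore at most $L/10$ with probability at least $4/5$.

The number of levels with $\chi_j\ne0$ is Binomial$(L,2/5)$, so it is at least $3L/10$ with probability $1-o(1)$. When all these events occur, $F(e',z)\ge F(e,z)+\eta L/5$. Using (B.3),
$$\mathbb P\big(F(e',z)\ge\eta L/10\big)\ge\tfrac45\mathbb P(E)-\delta-o(1).\tag{B.5}$$

**Step 5: privacy.** If $x$ and $x'$ differ in at most $k$ entries, iterating the privacy inequality gives
$$\mathbb P(\mathcal M(x)\in\cdot)\le e^{k\epsilon}\big(\mathbb P(\mathcal M(x')\in\cdot)+\delta/\epsilon\big).$$
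Apply this conditionally on $(X,X',z)$, and then use (B.4) and (B.3):
$$\begin{aligned}\mathbb P\big(F(e',z)\ge\eta L/10\big)&\le e^{k\epsilon}\Big[\mathbb P\big(F(W(X')-\mathcal M(X'),z)\ge\eta L/10\big)+\delta/\epsilon\Big]\\&\le\delta^{-1/2}\big(\delta+o(1)+\delta/\epsilon\big)\le\tfrac15+o(1).\end{aligned}$$
Comparing with (B.5) gives $\mathbb P(E)\le\frac54(0.21)+o(1)<\frac13$ for large $n$.

Finally, $L\sim\log n/(2\log5)$, so for large $n$
$$\frac{hL}{2000}\ge\frac{\sigma\theta L^{3/2}}{6000\sqrt{200}}\ge c_0\,\sigma\theta\log^{3/2}n.\qquad∎$$

### B.2 Proof of Theorem 3.4

Fix an instance with $\mu_*<1$ and a suboptimal arm $a$. Write $d=d_a$, $W_m=\sum_{i\le m}\ell_a(X_i)$ and $H=\log T$. Let $t_m\le\infty$ be the round of the $m$-th pull of $a$, and put
$$y_m=\log\min\{t_{m+1},T\},\qquad m\ge0.$$
The variable $y_m$ depends on the rewards of arm $a$ only through $X_1,\dots,X_m$.

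**Step 1: the pull times barely overestimate the walk.** Let $\nu'$ be the instance in which $P_a$ is replaced by
$$Q'=(1-H^{-2})\,Q_a+H^{-2}\,(\text{unit mass at }1).$$
If $\nu$ is Bernoulli, so is $\nu'$. In $\nu'$, every arm other than $a$ has gap at least $(1-\mu_*)H^{-2}$.

On every run, $e^{y_m}\le m+1+(T-N_a(T))$. Since the policy is uniformly logarithmic, $\mathbb E_{\nu'}e^{y_m}\le H^{O(1)}$ uniformly over $m\le H^2$. Lemma 2.1 gives $Q'\ge(1-H^{-2})e^{-\ell_a}P_a$. Hence, for these $m$,
$$\mathbb E_\nu e^{y_m-W_m}\le(1-H^{-2})^{-m}\,\mathbb E_{\nu'}e^{y_m}\le H^{O(1)}.$$

All remaining expectations are under $\nu$. Put $Z=\max_{0\le m\le H^2}(y_m-W_m)$. Then $Z\ge y_0\ge0$, and Jensen's inequality gives
$$\mathbb EZ\le\log\sum_{0\le m\le H^2}\mathbb Ee^{y_m-W_m}=O(\log H).\tag{B.6}$$

**Step 2: the pull times are a private counter.** Let $n=\lfloor H/(2d)\rfloor$. Consider the mechanism that takes the first $n$ rewards of arm $a$ as input, draws all other rewards from $\nu$, runs the policy for $T$ rounds, and outputs $(y_1,\dots,y_n)$. It is $(\epsilon,\delta)$-DP. Indeed, changing input $i$ corresponds to an adversary who alters the $i$-th reward of arm $a$.

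Put $e_m=W_m-y_m$ for $1\le m\le n$. Let $\theta$ be any number satisfying (B.1) for $P_a$ and $\ell_a$. It may depend on $n$. Define
$$\mathcal G=\Big\{Z+\max_{m\le n}W_m\le H\Big\}.$$
By the strong law of large numbers, $\max_{m\le n}W_m/H\to1/2$. With (B.6), this gives $\mathbb P(\mathcal G)\to1$. Since $\Phi\ge0$, Lemma B.1 yields
$$\mathbb E[\Phi(e)\mathbf 1_{\mathcal G}]\ge\big(\tfrac23-o(1)\big)c_0\,\sigma\theta\log^{3/2}n.\tag{B.7}$$

**Step 3: from counting error to pulls.** Counting each pull separately gives
$$\int_0^HN_a(\lfloor e^u\rfloor)\,du=\sum_{m\ge0}(H-y_m).$$
Every term is nonnegative. For $m\le H^2$ we have $H-y_m\ge(H-Z-W_m)^+$.

For large $T$ we have $n\le H^2$. On $\mathcal G$ and for $1\le m\le n$, the two sides of the last inequality differ by exactly $e_m+Z$. This is at least $e_m-\min_{i\le n}e_i$. Therefore
$$\int_0^HN_a(\lfloor e^u\rfloor)\,du\ge\sum_{0\le m\le H^2}(H-Z-W_m)^++n\,\Phi(e)\mathbf 1_{\mathcal G}.$$

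By Jensen's inequality and (B.6), the sum on the right has mean at least
$$\sum_{0\le m\le H^2}(H-\mathbb EZ-md)^+\ge\frac{(H-\mathbb EZ)^2}{2d}\ge\frac{H^2}{2d}-O(H\log H).$$
Combining this with (B.7) gives
$$\frac1H\int_0^H\Big(\mathbb EN_a(\lfloor e^u\rfloor)-\frac ud\Big)du\ge\Big(\frac{c_0}3-o(1)\Big)\frac{\sigma\theta}{d}\log^{3/2}H-O(\log H).\tag{B.8}$$

Multiply (B.8) by $\Delta_a$ and sum over the suboptimal arms. The resulting left side is at most $H^{-1}\int_0^H\mathcal E_{\lfloor e^u\rfloor}\,du$. If $\mathcal E_t\le c'(\log\log t)^r$ for all large $t$, with $c'\ge0$ and $r>0$, then this average is at most $(c'+o(1))\log^rH$. So (B.8) bounds the limit superior from below. We set $c=c_0/3$, and it remains to choose $\theta$.

**Part (a).** On a regular instance, any fixed $\theta\in(0,\theta_a)$ satisfies (B.1) for all large $n$. Let $T\to\infty$, and then let $\theta\uparrow\theta_a$ for each arm.

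**Part (b).** Here $\mu_*=1/2$, $\mu_a=1/3$ and $\mathbb E[(1-\mu_*)/(1-X)]=1$. Lemma 2.1 gives $s_a=1$, so $\ell_a(x)=\log(2(1-x))$. Since $P_a(1-X\le x)=x^2$,
$$P_a\big(\ell_a\le\log2-\tfrac18\log n\big)=n^{-1/4},\qquad P_a(\ell_a\ge0)=\tfrac34.$$
Thus (B.1) holds for large $n$ with $\theta=\frac18\log n-\log2\sim\frac18\log H$. Substituting into (B.8) completes the proof. ∎
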